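# Maximum Power from Linear Attractive Nonreciprocal Networks: Coupling-Independent Bounds and a Cubic Law

Claude

*Autonomous unpublished manuscript*

**Abstract.** We bound the power that identical harmonic traps can draw from $N$ overdamped particles on a line when the interactions are optimized along with the protocol. Each particle has its own trap, the pair forces are linear and attractive but otherwise arbitrary, and protocols are cyclic and use no feedback. The extracted mean work is at most $C_N$ times the time-integrated squared deviation of the trap displacements from their average, with $C_N$ independent of the couplings. The best constant is $\frac12[\csc(\pi/N)-1]$ if the internal forces sum to zero and $(N-1)/4$ if the couplings have no circulation. In general it is $(\gamma+o(1))N^2$, with an explicit $\gamma\approx1/216$. If all trap separations change by at most $R_{\max}$ and the common center is free, the largest power is of order $N^2R_{\max}^2$ in the first two classes and $N^3R_{\max}^2$ in general. At strong coupling, an inhomogeneous ring reaches the cubic order for any fixed nonzero bond asymmetry. The proofs rest on inequalities for the resolvent of a Markov generator.

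*Introduction—*Finite-time optimal control asks how little work is needed to move a small system in a given time [1–3]. When the internal forces are nonconservative, a cycle can return work, and the question becomes how much. Optimal cycles have been studied for odd solids [4] and, geometrically, for general active systems [5,6]. In these studies the working medium is given.

Bao [7] solved the problem for two trapped particles with unequal couplings $a$ and $b$. The extractable work diverges beyond a critical duration. Limiting the change in trap separation to $R_{\max}$ restores the bound

$$
W\ge-\frac{(a-b)^2}{8(1+a+b)^2}\,R_{\max}^2T, \tag{1}
$$

whose slope is attained at long durations $T$. A revised version of [7] treats the divergence in linear networks and expresses the power of a nonlinear dimer through its accessible forces. It also refers to $N$-particle power bounds in a supplement that we have not seen.

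For $b=-a$, the power in Eq. (1) grows without limit with the coupling. For $a,b\ge0$ it never exceeds $R_{\max}^2/8$. Here we determine how far this ceiling can be raised by designing a network of $N$ mutually attracting particles. A ceiling exists for every $N$, and its growth depends on two features of the couplings: a net force and a circulation. Either feature alone permits power of order $N^2$. Together they permit order $N^3$, and no more.

The mean dynamics is governed by a Markov generator. The eigenvalues of such matrices are well constrained [8–11], but eigenvalues alone do not determine the forced response of a non-normal matrix (see [12] for general resolvent estimates). We adapt the convex-hull argument of Dmitriev and Dynkin [8] from eigenvectors to forced solutions, and give a separate argument for reversible generators. To our knowledge, the resulting inequalities are new.

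*Model—*Let $X_i$ and $\lambda_i$ be the displacements of particle $i$ and its trap from a common rest configuration, for $i=1,\dots,N$ and $N\ge2$. With unit stiffness, friction and temperature,

$$
\dot X_i=\lambda_i-X_i+\sum_{j\ne i}a_{ij}(X_j-X_i)+\sqrt2\,\xi_i, \tag{2}
$$

where the $\xi_i$ are independent white noises. All networks below are *attractive*, meaning $a_{ij}\ge0$. The mean $x=\langle X\rangle$ starts at zero and obeys

$$
\dot x=\lambda-x+Qx,\qquad (Qx)_i=\sum_ja_{ij}(x_j-x_i). \tag{3}
$$

We distinguish two subclasses.

- A network is *force-free* if its internal forces always sum to zero, that is, $\sum_ja_{ij}=\sum_ja_{ji}$ for every $i$.
- It is *circulation-free* if $p_ia_{ij}=p_ja_{ji}$ for some weights $p_i>0$. This is reversibility of $Q$ [13]. It holds for every chain or tree with two-way bonds, including the dimer with $a,b>0$.

If both conditions hold, then $Q(1/p)=0$. The weights are then constant on each connected component, so the network is reciprocal.

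*Objective: the best constant over all networks—*A cyclic protocol is deterministic, piecewise smooth, and zero outside $0<t<T$. Jumps are allowed. Its mean work is

$$
W=\int(\lambda-x)\cdot d\lambda=\int_0^T\lambda\cdot\dot x\,dt. \tag{4}
$$

For any vector $u$, write $\bar u=N^{-1}\sum_ju_j$ and $\tilde u=u-\bar u\mathbf 1$, and let $\|u\|$ be the Euclidean norm. For complex vectors or numbers, $u\cdot v=\mathrm{Re}\sum_ju_j^*v_j$.

Fix any $T>0$ and a class of networks. Let $C_N$ be the smallest nonnegative constant such that

$$
W\ge-C_N\int_0^T\|\tilde\lambda\|^2dt \tag{5}
$$

for every network in the class and every cyclic protocol. Let $P_N$ be the supremum of $-W/T$ over the class and over cyclic protocols with $|\lambda_i-\lambda_j|\le R_{\max}$ for all $i,j$. As in [7], the center $\bar\lambda$ is unconstrained. Numbers in an interval of length $R_{\max}$ have variance at most $R_{\max}^2/4$, so

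$$
P_N\le NC_NR_{\max}^2/4. \tag{6}
$$

We prove the following values for every $T$. The last two columns hold up to factors $1+o(1)$ as $N\to\infty$.

| Attractive networks | $C_N$ | $P_N/R_{\max}^2$ at least | $P_N/R_{\max}^2$ at most |
|---|---|---|---|
| Reciprocal | $0$ | $0$ | $0$ |
| Force-free | $\frac12[\csc(\pi/N)-1]$ | $N^2/(16\pi)$ | $N^2/(8\pi)$ |
| Circulation-free | $(N-1)/4$ | $N^2/223$ | $N^2/16$ |
| All | $(\gamma+o(1))N^2$ | $N^3/2165$ | $N^3/864$ |

Here

$$
\gamma=\min_{\mu\ge1}\frac{4\mu^3}{27I(\mu)^2},\qquad I(\mu)=\int_0^{2\pi}\sqrt{\mu-\cos\theta}\,d\theta. \tag{7}
$$

Since $I(1)^2=32$, we have $\gamma\le1/216$. Numerically, $1/\gamma\approx216.01$. At every finite $N$, the general class also satisfies

$$
C_N\le\frac{N-1}{4}+\frac{N^2}{4\pi^2}. \tag{8}
$$

*Reduction to one frequency—*Let the system relax after time $T$, and let $u$ and $v$ be the Fourier transforms of $\lambda$ and $\dot x$. Parseval's identity and Eq. (3) give

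$$
W=\frac1\pi\int_0^\infty u\cdot v\,d\omega,\qquad u=\Big(1-\frac i\omega\Big)v-w,\qquad w=\frac{Qv}{i\omega}. \tag{9}
$$

The vector $w$ is the interaction force. Completing the square in $\bar v$ yields

$$
u\cdot v=N(\bar v-\bar w)\cdot\bar v+\tilde u\cdot\tilde v\ \ge\ -\frac N4|\bar w|^2+\tilde u\cdot\tilde v. \tag{10}
$$

To prove Eq. (5), it suffices to bound the right side below by $-C_N\|\tilde u\|^2$ at each $\omega>0$.

The matching examples use strong coupling. Suppose that

$$
Qv=i(v-u). \tag{11}
$$

Drive the network $\kappa Q$ with $\lambda=\mathrm{Re}(ue^{i\kappa t})$ for $0<t<T$. As $\kappa\to\infty$,

$$
\frac WT\to\frac12u\cdot v,\qquad \frac1T\int_0^T\|\tilde\lambda\|^2dt\to\frac12\|\tilde u\|^2 \tag{12}
$$

(End Matter). Adding the same constant to all components of $u$ and $v$ preserves Eq. (11) and the trap separations. The choice $-(\bar u+\bar v)/2$ gives

$$
-\frac WT\to\frac{|\Sigma|^2}{8N}-\frac12u\cdot v,\qquad \Sigma=\sum_j(u_j+v_j), \tag{13}
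$$

where $u$ and $v$ are the vectors before the shift.

*Reciprocal and force-free networks—*For symmetric $Q$,

$$
W=\int_0^T\|\dot x\|^2dt+\tfrac12x(T)\cdot(1-Q)x(T)\ge0.
$$

This also covers the force-free case $N=2$.

For $N\ge3$, put $\beta=\pi/N$ and $C=\frac12(\csc\beta-1)$. We use a known sector property (cf. [8,10]) and recall its proof. Force-free couplings form a divergence-free flow, so they decompose into directed cycles. Thus $-Q$ is a nonnegative combination of matrices $1-S$, where $S$ cyclically permutes at most $N$ sites. Each $1-S$ is normal, with eigenvalues in the sector $|\arg z|\le\pi/2-\beta$. Hence $\tilde v^\dagger(1-Q)\tilde v$ lies in that sector.

Now $\bar w=0$ and $\tilde u=\tilde v+(1-Q)\tilde v/(i\omega)$. Normalize $\|\tilde v\|=1$. Then $\tilde v^\dagger(2C\tilde u+\tilde v)=2C+1-i\sigma$ with $\sigma$ in the sector, and therefore

$$
\|2C\tilde u+\tilde v\|\ge(2C+1)\sin\beta=\|\tilde v\|.
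$$

Squaring gives $\tilde u\cdot\tilde v\ge-C\|\tilde u\|^2$, so $C_N\le C$.

For equality, take the uniform one-way ring $a_{j,j+1}=q/(2\sin\beta)$ and the wave $u_j=e^{2i\beta j}$. Equation (11) gives $v=u/(1-qe^{i\beta})$. At $q=(1+\sin\beta)/\cos\beta$, one finds $u\cdot v=-C\|u\|^2$. Thus $C_N=C$. Scaling the wave to amplitude $R_{\max}/2$ gives $P_N\ge NCR_{\max}^2/8$.

*Circulation-free networks: an exact extension of the dimer bound—*A net force activates the first term in Eq. (10). To control it, consider an inequality of the form

$$
\max_j|y_j|^2\le g\,\|y-Qy/z\|^2\qquad(y\in\mathbb C^N,\ \mathrm{Re}\,z\ge0,\ z\ne0), \tag{14}
$$

with $g\ge1$. The End Matter proves two facts. First, Eq. (14) implies

$$
C_N\le(Ng-1)/4. \tag{15}
$$

Second, **every circulation-free network satisfies Eq. (14) with $g=1$.** Equivalently, each row of $z(z-Q)^{-1}$ has unweighted Euclidean norm at most one, however uneven the weights $p_i$ are.

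The resulting constant $(N-1)/4$ is optimal. Let particle 1 feel no interaction, and tie all others to it with couplings $a_{j1}\to\infty$. Then $v_j\to u_1$ for every $j$. With $u_1=N-1$ and all other $u_j=-(N+1)$,

$$
u\cdot v\to-N(N-1)^2,\qquad\|\tilde u\|^2=4N(N-1).
$$

Small reverse couplings make this tree circulation-free and change $v$ arbitrarily little. For $N=2$, Eq. (6) recovers the dimer ceiling $R_{\max}^2/8$.

This example concentrates the relative displacement on one trap. Under a hard range, it is better to spread the drive and use square waves. If Eqs. (11) and (14) hold and all $|u_j|\le1$, square waves give

$$
\frac{P_N}{R_{\max}^2}\ge\frac{|\Sigma|^2}{2\pi^2N}-\frac{N\sqrt{Ng}}4 \tag{16}
$$

(End Matter). Consider one-way bonds $a_{j,j+1}=\cot\phi_j$, and set

$$
\theta_{j+1}=\theta_j+\phi_j,\qquad u_j=-ie^{i\theta_{j+1}},\qquad v_j=V_je^{i\theta_j}.
$$

Equation (11) becomes

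$$
V_j=\sin\phi_j+V_{j+1}\cos\phi_j. \tag{17}
$$

On a chain of $n$ particles, choose $\sin\phi_j=(n-j+1)^{-1/2}$. The last coupling vanishes, and $V_j=\sqrt{n-j+1}$. Tie the other $N-n$ particles tightly to particle 1, with $u_j=0$. In that limit,

$$
|\Sigma|\ge(N-n)\sqrt n-\sum_{k=1}^n\sqrt k-n.
$$

For $n=\lfloor N/5\rfloor$, this gives $|\Sigma|^2\ge(4/45-o(1))N^3$. After adding small reverse couplings, Eq. (16) with $g=1$ yields the coefficient $2/(45\pi^2)>1/223$.

*General networks: the cubic law—*The End Matter proves that **every attractive network satisfies Eq. (14) with $g=1+N/\pi^2$.** Together with Eq. (15), this gives Eq. (8). It also proves, uniformly in $Q$ and in $z$ as above, that

$$
\Big|\sum_jy_j\Big|^2\le(4\gamma+o(1))N^3\,\|y-Qy/z\|^2. \tag{18}
$$

Apply these inequalities with $z=1+i\omega$ and $y=z(z-Q)^{-1}\tilde u$. Equation (9) gives $v=(i\omega/z)(\bar u\mathbf1+y)$ and $w=y-\tilde u$. Hence $\bar w=\bar y$ and $\|\tilde v\|\le\|y\|\le\sqrt{Ng}\,\|\tilde u\|$. Since $\sqrt{Ng}=O(N)$, Eq. (10) yields

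$$
C_N\le(\gamma+o(1))N^2.
$$

A ring attains this value asymptotically. Choose a smooth, positive, even probability density $\nu$ on the circle. Place $N$ phases $\theta_j$ so that consecutive phases enclose probability $1/N$. The gaps $\phi_j=\theta_{j+1}-\theta_j$ are of order $1/N$, and neighboring gaps differ by $O(N^{-2})$. Moreover,

$$
\frac1N\sum_je^{i\theta_j}\to A=\int\nu\cos\theta\,d\theta,\qquad N\sum_j\phi_j^2\to B=\int\frac{d\theta}{\nu}. \tag{19}
$$

For a fixed bond asymmetry $0<\epsilon\le1$, set

$$
a_{j,j+1}=\frac{1+\epsilon}{2\epsilon\phi_j},\qquad a_{j+1,j}=\frac{1-\epsilon}{2\epsilon\phi_j}. \tag{20}
$$

Prescribe $v_j=e^{i\theta_j}$ and define $u=v+iQv$, so that Eq. (11) holds. Taylor expansion gives

$$
u_j=-\frac{i\phi_j}{2\epsilon}v_j+O(N^{-2}).
$$

Thus $\Sigma/N\to A$, $u\cdot v=O(1)$ and $N\|u\|^2\to B/(4\epsilon^2)$. For $A\ne0$, Eqs. (12) and (13) imply

$$
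C_N\ge\big(\epsilon^2A^2/B-o(1)\big)N^2. \tag{21}
$$

The minimum in Eq. (7) occurs at some $\mu>1$, because $I'(1^+)=\infty$ and $\mu^3/I^2\to\infty$ at large $\mu$. At this minimum,

$$
J\equiv\int_0^{2\pi}(\mu-\cos\theta)^{-1/2}d\theta=2I'=3I/\mu.
$$

Take $\nu=(\mu-\cos\theta)^{-1/2}/J$. Then $A=\mu-I/J=2\mu/3$ and $B=IJ=3I^2/\mu$, so $A^2/B=\gamma$. Setting $\epsilon=1$ proves that $C_N/N^2\to\gamma$.

To meet the hard range, rescale the drive until $\max_j|u_j|=R_{\max}/2$. The factor is of order $\epsilon NR_{\max}$, so Eq. (13) gives power of order $\epsilon^2N^3R_{\max}^2$. The cubic law therefore holds at any fixed nonzero bond asymmetry.

The constant in the table comes from square waves. Use the one-way ring of Eq. (17) with $\nu=3/[2\pi(5-4\cos\theta)]$, for which $A=1/2$ and $B=20\pi^2/3$. Iterate Eq. (17) once around the ring. All partial products of the cosines are $1-O(1/N)$, so, uniformly in $j$,

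$$
V_j=\frac{2\pi+o(1)}{1-\prod_k\cos\phi_k}=(1+o(1))\frac{4\pi N}{B}.
$$

Thus $|\Sigma|=(1+o(1))3N^2/(10\pi)$, and Eq. (16) gives the coefficient $9/(200\pi^4)>1/2165$. The last column of the table follows from Eq. (6).

*Discussion—*The exponent three has a simple origin. Circulation makes the ring a resonator, which amplifies trap forces of size $R_{\max}$ to interaction forces of size $NR_{\max}$. In a uniform ring these forces cancel. Bunching their phases leaves a net force $F\sim N^2R_{\max}$, and moving the center against total friction $N$ extracts power $F^2/(4N)$.

Attraction is what keeps the power finite, as Eq. (1) with $b=-a$ shows. The cubic law also needs a free center. If every $|\lambda_i|\le R_{\max}$, then Eq. (14) gives $|u\cdot v|\le\sqrt{Ng}\,\|u\|^2$, and the power is $O(N^2R_{\max}^2)$.

The couplings must grow with $N$ as well. Suppose $\sum_ja_{ij}\le a_{\max}$ for every $i$. The maximum principle gives $|x_i-x_j|\le R_{\max}$, and $W\ge-\frac14\int_0^T\|Qx\|^2dt$ then limits the power to $Na_{\max}^2R_{\max}^2/4$. As in the main analysis of [7], we do not count the energy that maintains the couplings.

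We have determined $C_N$ exactly in the two subclasses and to leading order in general. For $P_N$ we have determined the exponents but only bracketed the prefactors. Those prefactors remain open, as does the extension to nonlinear attractive forces.

## End Matter

*Reduction to the imaginary axis—*By Gershgorin's theorem, every nonzero eigenvalue of $Q$ has negative real part. The zero eigenvalue is semisimple, because $e^{Qt}$ is stochastic and hence bounded. For fixed $u$, the rational function $y(z)=z(z-Q)^{-1}u$ therefore has no pole in the closed right half-plane or at infinity.

The maximum modulus principle applies to each $y_j$ and to $\sum_jy_j$. It thus suffices to prove Eqs. (14) and (18) for imaginary $z$. Conjugation and rescaling of $Q$ reduce this to $z=i$. In the next three sections we accordingly assume

$$
Qv=i(v-u),\qquad\|u\|=1,\qquad r=\max_j|v_j|.
$$

*Proof of Eq. (14) with $g=1$—*Let the network be circulation-free, and suppose $r>1$. The intervals $[\,|v_j|^2-|u_j|^2,\ |v_j|^2\,]$ have total length one. Hence there is an $h\in(0,r)$ such that $h^2$ lies in none of them.

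Whenever $|v_j|>h$, write

$$
v_j=n_j(h-id_j),\qquad|n_j|=1,\qquad d_j=\sqrt{|v_j|^2-h^2}>|u_j|,
$$

and set $\psi_j=d_jn_j$. Set $\psi_j=0$ at all other sites. At least one $v_j$ lies outside the disk of radius $h$, and each such site satisfies

$$
(Qv)_j\cdot\psi_j=d_j\,[d_j-(iu_j)\cdot n_j]>0. \tag{22}
$$

The map $v_j\mapsto\psi_j$ is monotone. Indeed, if $v_j$ and $v_k$ are both outside the disk and $n_j/n_k=e^{i\delta}$, then

$$
v_j\cdot n_k=h\cos\delta+d_j\sin\delta,\qquad v_k\cdot n_j=h\cos\delta-d_k\sin\delta.
$$

Consequently,

$$
(v_j-v_k)\cdot(\psi_j-\psi_k)=h(d_j+d_k)(1-\cos\delta)\ge0.
$$

If only $v_j$ is outside, the product equals $d_j(h-v_k\cdot n_j)\ge0$. If neither is outside, it vanishes. Reversibility now gives

$$
\sum_jp_j(Qv)_j\cdot\psi_j=-\frac12\sum_{j,k}p_ja_{jk}(v_j-v_k)\cdot(\psi_j-\psi_k)\le0,
$$

which contradicts Eq. (22). Hence $r\le1$.

*Proof of Eq. (14) with $g=1+N/\pi^2$—*Let $K$ be the convex hull of $0,v_1,\dots,v_N$. Traverse its boundary counterclockwise, counting a segment as a polygon with two edges. Edge $k$ starts at the vertex $\zeta_k$ and has unit direction $e_k$ and length $\ell_k$.

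If $\zeta_k=v_j$, every difference $v_l-v_j$ points weakly to the left of this edge. Since $a_{jl}\ge0$,

$$
0\le(Qv)_j\cdot(ie_k)=(v_j-u_j)\cdot e_k,
$$

and so $\zeta_k\cdot e_k\ge-|u_j|$.

Along the edge, $|\zeta|^2$ equals a constant plus $s^2$, where $s=\zeta\cdot e_k$ increases at unit speed. Therefore $|\zeta|^2$ falls by at most $|u_j|^2$ on this edge. It does not fall on an edge that starts at zero. Distinct nonzero vertices belong to distinct particles, so the total fall around the boundary is at most one. The total rise equals the total fall.

Each edge splits into at most two pieces on which $s$ keeps its sign. The squared length of a piece is at most the absolute change of $s^2$ along it. Thus $\ell_k^2$ is at most twice the sum of the fall and the rise on edge $k$. We conclude that

$$
\sum_k\ell_k^2\le4,\qquad|\zeta|^2\ge r^2-1\quad\text{on }\partial K. \tag{23}
$$

If $r\le1$, there is nothing to prove. Otherwise zero is interior to $K$, so $K$ has at most $N$ vertices and contains the disk of radius $r_0=\sqrt{r^2-1}$. Comparing perimeters gives

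$$
2\pi r_0\le\sum_k\ell_k\le2\sqrt N,
$$

which is $r^2\le1+N/\pi^2$.

*Proof of Eq. (18)—*If $r\le N^{1/4}$, then $|\sum_jv_j|^2\le N^{5/2}=o(N^3)$. Assume $r>N^{1/4}$, and rotate $u$ and $v$ so that $S=\sum_jv_j$ is real and nonnegative.

Let $\vartheta_k=\arg\zeta_k$, and let $\varphi_k$ be the angle that edge $k$ subtends at zero. By Eq. (23), $r_0\varphi_k\le\ell_k\le2$. Take the minimizing $\mu$ of Eq. (7). Every term $\mu r-\mathrm{Re}\,v_j$ is nonnegative. Keeping only the vertices and using the Cauchy–Schwarz inequality gives

$$
\begin{aligned}
\mu rN-S&\ge r_0\sum_k(\mu-\cos\vartheta_k)\\
&\ge\frac{r_0}4\Big(\sum_k\ell_k\sqrt{\mu-\cos\vartheta_k}\Big)^2\\
&\ge\frac{r_0^3}4\Big(\sum_k\varphi_k\sqrt{\mu-\cos\vartheta_k}\Big)^2.
\end{aligned}
$$

The last sum is a Riemann sum for $I(\mu)$ with mesh at most $2/r_0$. Also $r_0/r\to1$. Hence, uniformly over networks,

$$
S\le\mu rN-(1-o(1))\,I^2r^3/4.
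$$

The right side is largest at $r^2=(1+o(1))4\mu N/(3I^2)$. Therefore

$$
S^2\le(1+o(1))\frac{16\mu^3}{27I^2}N^3=(4\gamma+o(1))N^3.
$$

*Proof of Eq. (15)—*Let $u,v,w$ be as in Eq. (9), and set

$$
m=Ng>1,\qquad\tau=\frac{m+1}{m-1}-\frac i\omega,\qquad z=i\omega\tau,\qquad y=\tau\tilde v+\frac{m\bar w}{m-1}\mathbf1.
$$

Then $\mathrm{Re}\,z=1$ and $Qy/z=w$. Equation (14) gives $\|y\|^2\le m\|y-w\|^2$. Separate the constant and mean-zero parts, and use $\tau\tilde v-\tilde w=\tilde u+2\tilde v/(m-1)$. The result is

$$
N|\bar w|^2\le(m-1)\|\tilde u\|^2+4\tilde u\cdot\tilde v+\Big[\frac4{m-1}-\frac{m-1}m|\tau|^2\Big]\|\tilde v\|^2.
$$

The bracket is nonpositive because $(m+1)^2\ge4m$. Substitution into Eq. (10) yields $u\cdot v\ge-\frac14(m-1)\|\tilde u\|^2$.

*Strong coupling and square waves—*Fix $Q$ and a piecewise smooth periodic protocol $\lambda^0(t)=\mathrm{Re}\sum_{k\ge1}u^{(k)}e^{ikt}$. Drive $\kappa Q$ with $\lambda^0(\kappa t)$ for $0<t<T$.

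The periodic solution $x_{\rm per}$ has velocity harmonics $ik(ik+\kappa^{-1}-Q)^{-1}u^{(k)}$. By Eq. (14), their norms are at most $\sqrt{Ng}\,\|u^{(k)}\|$. As $\kappa\to\infty$, they converge to $v^{(k)}=ik(ik-Q)^{-1}u^{(k)}$.

The position harmonics are smaller by a factor $k\kappa$, so $x_{\rm per}(0)=O(1/\kappa)$. The true solution differs from $x_{\rm per}$ by $-e^{(\kappa Q-1)t}x_{\rm per}(0)$. Since $e^{Qt}$ converges exponentially, this transient has total variation $O(1/\kappa)$ and contributes $O(1/\kappa)$ to Eq. (4). An incomplete last period contributes the same order. Dominated convergence therefore gives

$$
\frac WT\to\frac12\sum_{k\ge1}u^{(k)}\cdot v^{(k)}. \tag{24}
$$

A single harmonic gives Eq. (12).

For Eq. (16), take

$$
\lambda_j^0(t)=\frac{R_{\max}}2|u_j|\,\mathrm{sgn}\cos(t+\arg u_j)-\frac{R_{\max}}{\pi N}\mathrm{Re}(\Sigma e^{it}).
$$

This protocol obeys the range constraint. Its square-wave part has fundamental $(2R_{\max}/\pi)u$ and mean squared norm at most $NR_{\max}^2/4$. On its own, that part contributes at most $\sqrt{Ng}\,NR_{\max}^2/4$ to Eq. (24). The common sinusoid is the shift used in Eq. (13), and it lowers Eq. (24) by exactly $(2R_{\max}/\pi)^2|\Sigma|^2/(8N)$. This proves Eq. (16).
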